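\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\xh}{\widehat{x}}
\newcommand{\Mh}{\widehat{M}}
\newcommand{\gF}{g_{\mathrm{FOM}}}
\newcommand{\gR}{g_{\mathrm{ROM}}}
\newcommand{\Eb}{\mathcal{E}_{\mathrm{bound}}}

\title{Reduced 4D-Var Gradient Error without the Reduced Adjoint:\\
A Short Proof of the Windowed Operator Inference Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reduced-order models (ROMs) make four-dimensional variational data
assimilation (4D-Var) inexpensive, but the gradient they supply is not that of
the full-order objective. Kasyap, Mathur and Kalur recently bounded the
discrepancy for Operator Inference models by comparing the full and reduced
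adjoints, one backward step at a time. We prove their theorem, with the same
constants and no additional hypothesis, using neither a reduced adjoint nor a
backward error recurrence.

The classical derivation of the adjoint gradient formula leaves a remainder
when it is carried out along a surrogate trajectory. That remainder is exactly
the gradient error, and the bound follows from it by the triangle inequality.
The same identity shows that the bound is attained.
\end{abstract}

\section{Introduction}\label{sec:intro}

Reduced-order models allow the repeated integrations of 4D-Var to be performed
in a small number of coordinates. Operator Inference (OpInf)~\cite{PW} suits
this purpose because it learns a polynomial model from snapshots, and a
polynomial is easy to differentiate. The optimiser then follows the gradient of
a surrogate objective, so one needs to know how far that gradient lies from the
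true one.

Kasyap et al.~\cite[Theorem~2]{KMK} answered this question for a finite
correction window. Their bound separates trajectory drift, leakage out of the
reduced subspace and error in the learned Jacobian, and it yields a sufficient
condition for descent. To prove it, they derive an adjoint system for the ROM
and express the gradient error as a difference of two adjoint states. They then
establish a one-step inequality for that difference and unroll it across the
window. We know of no other proof of their theorem.

Comparing two adjoint systems is a common approach in reduced-order
optimisation. \c{S}tef\u{a}nescu et al.~\cite{SSN} compare the full and reduced
optimality conditions of 4D-Var, K\"archer et al.~\cite{KBGV} bound the error in
the optimal control through residuals of those conditions, and Banholzer et
al.~\cite[Sec.~4.3.6]{BBMV} pass from adjoint error to gradient error. One can
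instead compare two systems of forward sensitivities. Clavera et al.~\cite{CFA}
do so recursively for learned dynamics, and Westenbroek et al.~\cite{WLF} expand
a difference of Jacobian products.

The argument given here estimates neither a difference of adjoints nor a
difference of sensitivities. It uses the summation by parts that underlies the
adjoint method of Le~Dimet and Talagrand~\cite{LDT}, and keeps the residual
term. Weighting a residual by an adjoint is a classical idea, developed by
Becker and Rannacher~\cite{BR} and Pierce and Giles~\cite{PG} and applied to
ROMs by Homescu et al.~\cite{HPS}. Residuals of the sensitivity equation also
appear in the reduced-order error estimates of Zahr~\cite{Zahr} and Keil et
al.~\cite{KMOSV}. We claim no novelty for that principle. Our contributions are
the following.

\begin{enumerate}
\item We observe that one application of it gives both the adjoint gradient
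formula and the exact error of the surrogate gradient. This leads to a short,
self-contained proof of the whole of \cite[Theorem~2]{KMK} and of its descent
corollary.
\item We read off from the same identity a refinement of the bound and a family
of examples in which equality holds.
\end{enumerate}

Section~\ref{sec:setting} fixes notation, and Section~\ref{sec:proof} contains
the proof. Section~\ref{sec:example} gives the equality cases, on which the
proof does not depend. Section~\ref{sec:conclusion} concludes.

\section{Problem Setting and Background}\label{sec:setting}

The setting is that of~\cite{KMK}, with the window indexed by $k=0,\dots,K$ and
$K\ge1$. Unmarked norms are Euclidean for vectors and spectral for matrices,
and $\|v\|_N^2=v^TNv$.

\subsection{The Full-Order 4D-Var Objective}

Fix a background state $x^b\in\R^n$, observations $y_k\in\R^m$, a measurement
matrix $C\in\R^{m\times n}$, and symmetric positive definite covariances $B$ and
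$R$. To any sequence $z=(z_0,\dots,z_K)$ in $\R^n$, whether or not it is a model
trajectory, assign the cost
\begin{equation}\label{eq:cost}
j(z)=\frac12\|z_0-x^b\|_{B^{-1}}^2
     +\frac12\sum_{k=0}^{K}\|Cz_k-y_k\|_{R^{-1}}^2 .
\end{equation}
The full-order objective $\mathcal J(x_0)$ is the value of $j$ on the trajectory
$x_{k+1}=\mathcal M_k(x_k)$ of the full-order model (FOM). Write $M_k(u)$ for
the Jacobian of $\mathcal M_k$ at $u$, and abbreviate $M_k=M_k(x_k)$. The
full-order adjoint states are defined by
\begin{equation}\label{eq:adjoint}
\lambda_k-M_k^T\lambda_{k+1}=C^TR^{-1}(Cx_k-y_k),\qquad k=K,\dots,0,
\end{equation}
where the term $M_K^T\lambda_{K+1}$ is read as zero.

\subsection{The Reduced Objective and Operator Inference}

Given a basis $\Phi\in\R^{n\times r}$ and a differentiable ROM
$\xh_{k+1}=\widehat{\mathcal M}_k(\xh_k)$ on $\R^r$, the reduced objective is
\begin{equation}\label{eq:redcost}
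\widehat{\mathcal J}(\xh_0)=\frac12\|\xh_0-\xh^b\|_{\widehat B^{-1}}^2
     +\frac12\sum_{k=0}^{K}\|C\Phi\xh_k-y_k\|_{R^{-1}}^2 .
\end{equation}
Write $\Mh_k$ for the Jacobian of $\widehat{\mathcal M}_k$ at $\xh_k$. The
theorem of~\cite{KMK} concerns the linear--quadratic OpInf model
\begin{equation}\label{eq:opinf}
\widehat{\mathcal M}_k(\xi)=\widehat A\xi+\widehat F(\xi\otimes\xi).
\end{equation}

\section{Proposed Approach: The Gradient Error as a Remainder}\label{sec:proof}

\subsection{Structural Assumptions}

The hypotheses are numbered as in~\cite{KMK}. We omit the requirement made there
that $\mathcal D$ contain an attractor, since it is not needed.

\begin{enumerate}
\item \textbf{Orthonormal Basis:} $\Phi^T\Phi=I_r$. We set $P=\Phi\Phi^T$.
\item \textbf{Matching Priors:} $x^b=\Phi\xh^b$ and
$\widehat B^{-1}=\Phi^TB^{-1}\Phi$.
\item \textbf{Common Initial State:} $x_0=\Phi\xh_0$. The gradients to be
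compared are $\gF=\nabla\mathcal J(x_0)$ and
$\gR=\nabla\widehat{\mathcal J}(\xh_0)$.
\item \textbf{Lipschitz Dynamics:} All $x_k$ and $\Phi\xh_k$ lie in a compact set
$\mathcal D$ on which each $\mathcal M_k$ is Lipschitz with constant $C_M\ge1$.
\item \textbf{Lipschitz Jacobians:} Each map $u\mapsto M_k(u)$ is Lipschitz on
$\mathcal D$ with constant $L_M$.
\item \textbf{Linear Observations:} The observations enter as
in~\eqref{eq:cost}, and $\sigma_R=\|R^{-1}\|\,\|C\|^2$. Thus the matrix
$Q=C^TR^{-1}C$ has norm at most $\sigma_R$.
\end{enumerate}
The bound is expressed through the trajectory drift and three one-step defects:
\begin{align*}
\rho_k&=\|x_k-\Phi\xh_k\|, &
\delta_k&=\|\mathcal M_k(\Phi\xh_k)-\Phi\xh_{k+1}\|,\\
\eta_k&=\|(I-P)M_k\Phi\|, &
\Delta_k&=\|\Phi^TM_k(\Phi\xh_k)\Phi-\Mh_k\|.
\end{align*}
In~\cite{KMK} the defects are denoted by $\delta_{\mathrm{OpInf}}(k)$,
$\eta_{\mathrm{sub},k}$ and $\Delta_{\mathrm{TLM},k}$.

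\subsection{The Adjoint Formula along an Arbitrary Surrogate}

The following identity does not involve reduced dynamics. It holds for any
differentiable rule that assigns a forecast to an initial state.

\begin{lemma}[Adjoint Formula with Remainder]\label{lem:identity}
Let $\xi\mapsto z(\xi)=(z_0(\xi),\dots,z_K(\xi))$ be differentiable at $\xh_0$,
with $z_0(\xi)=\Phi\xi$, and let $W_k=\partial z_k/\partial\xi$. Under
Assumption~3, at $\xi=\xh_0$,
\begin{equation}\label{eq:identity}
\Phi^T\gF-\nabla(j\circ z)
=\sum_{k=0}^{K-1}(M_kW_k-W_{k+1})^T\lambda_{k+1}
+\sum_{k=0}^{K}W_k^TQ(x_k-z_k).
\end{equation}
\end{lemma}

\begin{proof}
Put $b=B^{-1}(x_0-x^b)$, and let $E$ be the right side of~\eqref{eq:identity}.
Apply the chain rule, substitute~\eqref{eq:adjoint}, and collect the coefficient
of each $\lambda_k$, using $W_0=\Phi$:
\begin{align*}
\nabla(j\circ z)
&=\Phi^Tb+\sum_{k=0}^{K}W_k^TC^TR^{-1}(Cz_k-y_k)\\
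&=\Phi^Tb+\sum_{k=0}^{K}W_k^T\bigl(\lambda_k-M_k^T\lambda_{k+1}-Q(x_k-z_k)\bigr)\\
&=\Phi^T(b+\lambda_0)-E .
\end{align*}
The term $\Phi^T(b+\lambda_0)$ is the same for every $z$. To identify it, take
$z(\xi)$ to be the FOM trajectory from $\Phi\xi$. Then
$j(z(\xi))=\mathcal J(\Phi\xi)$, and $E=0$ because $z_k=x_k$ and
$W_{k+1}=M_kW_k$. Hence $\Phi^T(b+\lambda_0)=\Phi^T\gF$.
\end{proof}

\subsection{Master Bound and Descent}

Write $G_k(a)=1+a+\dots+a^{k-1}$, which equals $(a^k-1)/(a-1)$ when $a\ne1$.

\begin{theorem}[Projected Gradient Error; Theorem~2 of~\cite{KMK}]\label{thm:main}
Let Assumptions~1--6 hold, let $\Lambda=\max_{1\le k\le K}\|\lambda_k\|$, and let
$\|\Mh_k\|\le\bar\mu$ for $k<K$. Then
\begin{equation}\label{eq:master}
\|\Phi^T\gF-\gR\|\le\Eb:=
\sum_{k=0}^{K-1}\bar\mu^k
\Bigl(\Lambda(\eta_k+\Delta_k)+(\Lambda L_M+\sigma_R)\rho_k\Bigr)
+\bar\mu^K\sigma_R\rho_K .
\end{equation}
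The quantities in this bound satisfy the following.
\begin{enumerate}
\item[(a)] For the model~\eqref{eq:opinf} with $\|\xh_k\|\le R_0$, one may take
$\bar\mu=\|\widehat A\|+2\|\widehat F\|R_0$.
\item[(b)] The drift obeys $\rho_k\le\sum_{i=0}^{k-1}C_M^{k-1-i}\delta_i$.
\item[(c)] If $\delta_k\le\bar\delta$, $\eta_k\le\bar\eta$ and
$\Delta_k\le\bar\Delta$ for $k<K$, and $C_M>1$, then
\begin{equation}\label{eq:uniform}
\begin{split}
\Eb\le{}&\Lambda(\bar\eta+\bar\Delta)\,G_K(\bar\mu)
+(\Lambda L_M+\sigma_R)\frac{\bar\delta}{C_M-1}
 \bigl[G_K(\bar\mu C_M)-G_K(\bar\mu)\bigr]\\
&+\sigma_R\bar\delta\,\bar\mu^K\,G_K(C_M).
\end{split}
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:identity} to the lifted ROM trajectory $z_k=\Phi\xh_k$,
regarded as a function of its reduced initial state. Assumption~2 gives
$j\circ z=\widehat{\mathcal J}$. Moreover $W_k=\Phi S_k$, where $S_0=I_r$ and
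$S_k=\Mh_{k-1}\cdots\Mh_0$. With $D_k=M_k\Phi-\Phi\Mh_k$, the lemma reads
\begin{equation}\label{eq:exact}
\Phi^T\gF-\gR=\sum_{k=0}^{K-1}S_k^TD_k^T\lambda_{k+1}
+\sum_{k=0}^{K}S_k^T\Phi^TQ(x_k-z_k).
\end{equation}
The three terms of
\begin{equation}\label{eq:split}
D_k=(I-P)M_k\Phi+P\bigl(M_k-M_k(z_k)\bigr)\Phi
+\Phi\bigl(\Phi^TM_k(z_k)\Phi-\Mh_k\bigr)
\end{equation}
have norms at most $\eta_k$, $L_M\rho_k$ and $\Delta_k$. Since
$\|S_k\|\le\bar\mu^k$ and $\|Q\|\le\sigma_R$, the triangle inequality
in~\eqref{eq:exact} gives~\eqref{eq:master}.

For (a), use
$\Mh_kv=\widehat Av+\widehat F(\xh_k\otimes v+v\otimes\xh_k)$ and
$\|u\otimes v\|=\|u\|\,\|v\|$. For (b), use induction with $\rho_0=0$ and
\[
\rho_{k+1}\le\|\mathcal M_k(x_k)-\mathcal M_k(z_k)\|+\delta_k
\le C_M\rho_k+\delta_k .
\]
For (c), part (b) gives
$\bar\mu^k\rho_k\le\bar\delta\bigl((\bar\mu C_M)^k-\bar\mu^k\bigr)/(C_M-1)$.
Insert this in $\Eb$ and sum over $k$.
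\end{proof}

Both~\eqref{eq:master} and~\eqref{eq:uniform} remain valid if $\rho_k$ is
replaced in $\Eb$ by the sum in (b). Indeed, $\Eb$ is nondecreasing in each
$\rho_k$, and the proof of (c) bounds that sum.

\begin{corollary}[Descent for the Full-Order Objective]\label{cor:descent}
If $\Eb<\max\{\|\Phi^T\gF\|,\|\gR\|\}$, then
$\frac{d}{d\alpha}\mathcal J(x_0-\alpha\Phi\gR)\big|_{\alpha=0}<0$.
\end{corollary}

\begin{proof}
The derivative is $-(\Phi^T\gF)^T\gR$, and squaring~\eqref{eq:master} gives
\[
2(\Phi^T\gF)^T\gR\ge\|\Phi^T\gF\|^2+\|\gR\|^2-\Eb^2>0. \qedhere
\]
\end{proof}

The case $\Eb<\|\Phi^T\gF\|$ is \cite[Corollary~1]{KMK}. Measuring the error
against the approximate gradient instead is standard in inexact optimisation;
see Carter~\cite{Carter}.

\begin{remark}[Comparison with the Original Proof]
The splitting~\eqref{eq:split} and the estimates (a)--(c) are those
of~\cite{KMK}, reproved above. They account for the particular constants in the
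statement. What has changed is the route to the bound. The original proof
quotes the full-order adjoint gradient formula and derives a reduced one from a
Lagrangian. It then cancels the prior terms, proves a recurrence for the adjoint
error (Lemma~2 there), compares the two adjoint forcings (Lemma~3 there), and
unrolls the recurrence. The single computation in Lemma~\ref{lem:identity}
replaces all of these steps, including the quoted formula.
Equation~\eqref{eq:exact} could also be reached by subtracting the two adjoint
systems and solving before taking norms. The lemma shows that the second system
is unnecessary.
\end{remark}

\begin{remark}[A Refinement]
In~\eqref{eq:split}, the range of the first term is orthogonal to the ranges of
the other two. Hence~\eqref{eq:exact} also gives
\begin{equation}\label{eq:refined}
\|\Phi^T\gF-\gR\|\le
\Lambda\sum_{k=0}^{K-1}\|S_k\|\sqrt{\eta_k^2+(\Delta_k+L_M\rho_k)^2}
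+\sigma_R\sum_{k=0}^{K}\|S_k\|\rho_k .
\end{equation}
The factor $\|S_k\|$ is computable from the ROM alone and can be exponentially
smaller than $\bar\mu^k$. For instance, if every $\Mh_k$ equals
$\left(\begin{smallmatrix}0&2\\1/2&0\end{smallmatrix}\right)$, whose square is
the identity, then $\|S_k\|\le2$ while $\bar\mu^k\ge2^k$.
\end{remark}

\section{Illustrative Example: Equality in the Bounds}\label{sec:example}

Because~\eqref{eq:exact} is exact, equality is obtained by aligning its terms.
Choose $\mu,\Delta,\Lambda,\sigma>0$ and $\delta,\eta,L\ge0$. Take $n=m=2$,
$r=1$, $\Phi=(1,0)^T$, $B=C=I$, $R=\sigma^{-1}I$, $x^b=0$ and $\xh_0=0$. Put
\[
f(s)=\delta+(\mu+\Delta)s+\tfrac12Ls^2,\qquad s_0=0,\qquad s_{k+1}=f(s_k),
\]
and define the two models by
\[
\mathcal M_k(s,t)=\bigl(f(s),\,\eta(s-s_k)\bigr)^T,\qquad
\widehat{\mathcal M}_k(\xi)=\mu\xi .
\]
Then $x_k=(s_k,0)^T$ and $\xh_k=0$. Assumptions~1--6 hold on any closed disc
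containing these states, with $L_M=L$ and $\sigma_R=\sigma$, and
\[
\rho_k=s_k,\qquad \eta_k=\eta,\qquad \Delta_k=\Delta,\qquad S_k=\mu^k,\qquad
D_k=(\Delta+Ls_k,\ \eta)^T .
\]
Since $C^TR^{-1}=\sigma I$, any prescribed adjoint sequence can be realised by
solving~\eqref{eq:adjoint} for the observations $y_k$. Prescribe $\lambda_0=0$
and $\lambda_{k+1}=\Lambda D_k/\|D_k\|$ for $k<K$. Equation~\eqref{eq:exact}
becomes
\[
\Phi^T\gF-\gR=\Lambda\sum_{k=0}^{K-1}\mu^k\sqrt{\eta^2+(\Delta+L\rho_k)^2}
+\sigma\sum_{k=0}^{K}\mu^k\rho_k ,
\]
which is equality in~\eqref{eq:refined} for every $K$. With $\bar\mu=\mu$, this
error is at least $\Eb/\sqrt2$, and it equals $\Eb$ when $\eta=0$. If
$\eta=L=0$ and $\mu>1$, then $\delta_k=\delta$ and $\rho_k=\delta\,G_k(C_M)$ with
$C_M=\mu+\Delta$, so~\eqref{eq:uniform} is an equality as well.

\section{Conclusion}\label{sec:conclusion}

The gradient error of reduced 4D-Var is the remainder left in the full-order
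adjoint formula when the surrogate trajectory is substituted for the true one.
Estimating that remainder term by term proves the theorem of Kasyap, Mathur and
Kalur in full. The reduced adjoint remains the efficient way to compute $\gR$,
but the analysis does not need it.

The example shows that the exponential growth of the bound with the window
length cannot be removed under Assumptions~1--6. Like the original bound, the
refinement involves full-order quantities, so it is not by itself a certificate
that can be evaluated from the ROM.

\end{document}
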